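# A Logarithmic Tangent Condition Determines When Closed-Loop Identification of Neural Codes Is Guaranteed to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient neural codes adapt to the distribution of their stimuli. Rast and Drugowitsch proposed to measure the constraint on such a code by feeding its response distribution back as the next stimulus distribution until a fixed point is reached. Here we determine when this experiment is guaranteed to work. We assume one-dimensional stimuli, exact adaptation, a regular concave objective $f$ of the root Fisher information, and a twice continuously differentiable cost whose slope is almost everywhere nonzero. The loop converges to its intended limit under every such constraint if and only if $f(x)\le f(1)+f'(1)\log x$ for all $x>0$, where $x=1$ denotes uniformly allocated information. For objectives that are concave in log Fisher information, convergence from any bounded density is exponential. If the inequality fails anywhere, an explicit logarithmic cost has no fixed point at all. Exchanging the roles of objective and constraint, a binding constraint has a fixed point for every objective exactly when its cost is convex in the flat-Fisher parameter, and a sufficiently damped loop then finds it. Finally, we extend the tangent condition and the convergence result, without a rate, to flat tori of any dimension.

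## 1 Introduction

Sensory neurons match their responses to the statistics of their inputs [1], and they restore this match when the statistics change [2, 3]. Efficient coding describes the adapted code as the solution of an optimization problem. An experimenter who controls the stimulus distribution can therefore hope to learn which problem is being solved.

For objectives based on Fisher information, optimal codes are known for information maximization (infomax) [4], for power-law objectives [5, 6, 7], and under metabolic constraints [8]. Rast and Drugowitsch [9] studied the inverse problem. They showed that a stimulus distribution which adaptation reproduces must be an exponential function of the cost, whatever the objective. They proposed to find it by a closed-loop iteration. Their calculation gives a necessary condition: it establishes neither that a fixed point exists nor that the iteration converges. A published review of their paper asks about existence in passing [10], and we know of no subsequent treatment of either question. An earlier closed-loop method [11] relies on the convergence of the Blahut–Arimoto algorithm, but concerns a channel that does not adapt.

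In this work we ask which objectives make the experiment succeed without knowledge of the constraint, and which constraints allow it to succeed without knowledge of the objective. Under the regularity assumptions of Sec. 2.1, both questions have exact answers. The objective must lie below the infomax objective that is tangent to it at uniform allocation. A binding cost must be convex, and in that case the update may need damping. We then show that the tangent condition also governs multidimensional stimuli encoded on a flat torus. Complete proofs are in the supplementary material.

## 2 Results

Following [9], a stimulus $s$ with density $p$ is mapped to a parameter $\theta(s)$, which drives neural activity through a fixed noise model. We work in the *flat-Fisher* parameterization, in which the Fisher information about $\theta$ is constant. After scaling both $s$ and $\theta$ to $[0,1]$, the root Fisher information about the stimulus is $L\theta'(s)$ for a constant $L$. We absorb $L$ into the objective.

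### 2.1 Approach

An *objective* is a function $f\in C^2(0,\infty)$ with $f'>0$, $f''<0$, $f'(0+)=\infty$ and $f'(\infty)=0$. We set $f(0)=f(0+)$. A positive affine change of $f$ does not affect the optimal code, so we normalize $f(1)=0$ and $f'(1)=1$. The standard examples are
$$f_\alpha(x)=(x^\alpha-1)/\alpha\quad(\alpha<1),\qquad f_0(x)=\log x .$$
Here $\alpha=0$ is infomax, and $\alpha=-k<0$ minimizes asymptotic $L_k$ estimation error [6].

A *constraint* is a cost $C\in C^2[0,1]$ with $C'\ne0$ almost everywhere, together with a budget $M>\min C$. This covers all nonconstant analytic costs. Taking $M\ge\max C$ gives the unconstrained problem.

A *code* is a nondecreasing map $\theta:[0,1]\to[0,1]$, with almost-everywhere derivative $\theta'$. It is *feasible* for $p$ if $\int C(\theta)p\le M$. Adaptation solves
$$\Gamma(p)=\sup_{\theta\text{ feasible}}J_p(\theta),\qquad J_p(\theta)=\int_0^1 f(\theta'(s))\,p(s)\,ds, \tag{1}$$
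over codes for which the integral is defined. A code is *optimal* if it attains this supremum and the value is finite.

Unlike [9], we allow codes to skip part of the parameter range, because an optimum may avoid costly parameters altogether. Our proofs that fixed points fail to exist use only increasing homeomorphisms of $[0,1]$, so they also apply to the class of codes in [9].

For an optimal code, $\theta(s)$ has a density $q=\theta_\#p$ (Lemma 1), which we call a *response* to $p$. A *fixed point* is a density that is a response to itself. A *run* of the closed loop is a sequence in which $p_{n+1}$ is a response to $p_n$. Responses are assumed to be measured exactly. If several codes are optimal, any of them may be used.

### 2.2 Only the maximum-entropy distribution can be a fixed point

Call a density *affordable* if $\int Cp\le M$. Every response is affordable. Let $\pi_\ell\propto e^{-\ell C}$ be the Gibbs density with multiplier $\ell$. There is a unique $\lambda\ge0$ such that $p_*=\pi_\lambda$ is affordable and $\lambda(M-\int Cp_*)=0$. The constraint is *binding* if $\lambda>0$. In that case $-\log p_*$ determines $C$ up to a positive affine change, which makes $p_*$ the target of the experiment.

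Write $H(p)=-\int p\log p\le0$ for the entropy. For affordable $p$,
$$H(p_*)-H(p)=\mathrm{KL}(p\,\|\,p_*)+\lambda\Big(M-\int Cp\Big), \tag{2}$$
so $p_*$ is the unique affordable density of maximal entropy.

If $p$ is affordable, the identity code is feasible and scores zero. Thus $\Gamma(p)\ge0$ measures the benefit of adapting. Our main tool shows that this benefit is small only near $p_*$.

**Proposition 1.** *Fix an objective and a constraint.*

1. *For each $H_0>-\infty$ there is $K$ such that $\|p-p_*\|_1^2\le K\,\Gamma(p)$ for all affordable $p$ with $H(p)\ge H_0$.*
2. *For each $B$ there is $K$ such that $H(p_*)-H(p)\le K\,\Gamma(p)$ for all affordable $p\le B$.*
3. *No density other than $p_*$ is a fixed point, and $p_*$ is one if and only if $\Gamma(p_*)=0$.*

### 2.3 Convergence under every constraint is equivalent to a tangent condition

We say that an objective satisfies the *tangent condition* if
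$$f(x)\le\log x\qquad\text{for all }x>0. \tag{T}$$
Before normalization, this reads $f(Lx)\le f(L)+Lf'(L)\log x$.

**Theorem 1.** *For an objective $f$, the following are equivalent.*

- *(a) Condition (T) holds.*
- *(b) Every constraint has a fixed point.*
- *(c) Under every constraint, each response $q$ to an affordable $p$ of finite entropy has $H(q)\ge H(p)$.*
- *(d) Under every constraint, the loop can be continued indefinitely from any $p_0$ of finite entropy, and every such run converges to $p_*$ in $L^1$.*

*If these hold, each such run satisfies*
$$\|p_n-p_*\|_1^2\le K\,[H(p_{n+1})-H(p_n)]\qquad(n\ge1). \tag{3}$$
*If moreover $p_0$ is bounded and $\inf_{0<x\le1}xf'(x)>0$, then $\mathrm{KL}(p_n\|p_*)\le Ke^{-cn}$. The constants $K,c>0$ may depend on the run.*

*If (T) fails, then for all sufficiently large $N$ the constraint*
$$C(\theta)=\log\big(1+(e^N-1)\theta\big),\qquad M=N/2, \tag{4}$$
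*has no fixed point, and no run converges to $p_*$ in $L^1$.*

Condition (T) holds for every information level $L$ exactly when the objective is concave in the logarithm of the Fisher information. In that case $xf'(x)$ is nonincreasing, so the exponential rate applies. This covers infomax and all $L_k$ errors, including under costs with many local minima.

#### 2.3.1 Below the tangent, adaptation increases entropy

The entropy gained in one round is $\int p\log\theta'$. Whenever the terms are finite, the objective can therefore be written as
$$J_p(\theta)=H(q)-H(p)-\int\big[\log\theta'-f(\theta')\big]p. \tag{5}$$
Under (T), the last integral is a nonnegative penalty on warping. The code then takes a proximal step towards maximum entropy, even though its own objective may be quite different from infomax.

This resembles the scheme of Jordan, Kinderlehrer and Otto [12], whose exponential convergence can be obtained from Sobolev regularity of the iterates and a log-Sobolev inequality [13]. Here the penalty acts on slopes, and the iterates need not have that regularity. Proposition 1 takes the place of the log-Sobolev inequality.

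#### 2.3.2 Above the tangent, logarithmic costs remove the fixed point

For the cost (4), $p_*(s)\propto1/(s+\epsilon)$ with $\epsilon=1/(e^N-1)$. This density is nearly scale invariant. Multiplying a wide range of stimuli by $x$ earns $f(x)$ and costs about $\log x$ per stimulus. If $f(x)>\log x$ for some $x$, the code can profit from this exchange, and the identity is not optimal.

For the power laws with $0<\alpha<1$, we show that there is no fixed point once
$$N>2\pi\sqrt{(1-\alpha)/\alpha}. \tag{6}$$
For $\alpha=1/2$, it suffices that $p_*$ varies by a factor greater than $e^{2\pi}\approx535$.

### 2.4 Convex costs allow a damped loop to succeed for every objective

When (T) is in doubt, knowledge of the cost can replace it. Convexity is a natural assumption. For a Poisson neuron, the flat-Fisher parameter is proportional to the square root of the rate, so a cost on spike count is quadratic.

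Convexity does not by itself make the original loop converge. Take $f_{1/2}$, $M\ge\max C$, and a positive continuous $p$. By Cauchy–Schwarz the optimal code has $\theta'\propto p^2$, so $q(\theta(s))\propto1/p(s)$. The next code has slope proportional to $q^2$ and is therefore $\theta^{-1}$. Every nonuniform such $p$ lies on a cycle of period two.

We therefore introduce the *damped loop*
$$p_{n+1}=\big((1-\tau)\,\mathrm{id}+\tau\theta_n\big)_\#\,p_n, \tag{7}$$
where $\theta_n$ is optimal for $p_n$. The experimenter takes a weighted average of the quantile functions of stimulus and response, which is displacement interpolation [14]. The update uses neither $f$ nor $C$.

**Theorem 2.**

1. *A binding constraint has a fixed point for every objective if and only if $C$ is convex. If $C$ is not convex, it has no fixed point for $f_\alpha$ with $\alpha$ sufficiently close to $1$.*
2. *Let $C$ be convex, $f$ any objective, and $p_1$ a bounded affordable density, such as a response to the uniform density. There are $\tau_0,c>0$, depending on these data and on $M$, such that for $0<\tau\le\tau_0$ the damped loop can be continued indefinitely and*
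$$\mathrm{KL}(p_n\|p_*)\le e^{-c\tau(n-1)}\,[H(p_*)-H(p_1)].$$

### 2.5 The tangent condition extends to multidimensional stimuli

Let stimuli and flat-Fisher parameters both range over the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, as for a homogeneous population encoding $d$ periodic features. Codes are now smooth diffeomorphisms, with Fisher information matrix $I=\nabla\theta^\top\nabla\theta$ and score $J_p(\theta)=\int F(I)p$.

We assume that $F$ is $C^2$ on positive definite matrices and that $F(\mathrm{Id}+X)=\frac12\operatorname{tr}X+O(|X|^2)$. Any smooth symmetric function of the eigenvalues with positive partial derivatives can be normalized in this way. Constraints have smooth $C$ with $\nabla C\ne0$ almost everywhere, and $M>\min C$. The definitions of $\Gamma$ and $p_*$ are unchanged. Since an optimal diffeomorphism need not exist, we allow approximate adaptation.

**Theorem 3.** *In this setting, the identity code is optimal for $p_*$ under every constraint if and only if*
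$$F(I)\le\tfrac12\log\det I\qquad\text{for all positive definite }I. \tag{8}$$
*Suppose that (8) holds and that $p_0$ is smooth and positive. Let $p_{n+1}=(\theta_n)_\#p_n$, where $\theta_n$ is feasible and $J_{p_n}(\theta_n)\ge\Gamma(p_n)-\epsilon_n$ with $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $p_n\to p_*$ in $L^1$.*

For example, minimizing the Cramér–Rao bound on total squared error corresponds to $F(I)=\frac12(d-\operatorname{tr}I^{-1})$, which satisfies (8). The experiment thus recovers a binding cost without requiring a formula for the optimal code.

## 3 Discussion

The location of the adaptation fixed point does not depend on the objective, but its existence does. Infomax is the upper boundary of the normalized objectives for which existence is guaranteed, and those same objectives guarantee convergence. The results also supply an observable check. Within the model, a single decrease in entropy after the first round of the undamped loop refutes (T).

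Several limitations remain. We have not treated sampling error, and the rates and the admissible damping are not given numerically. We exclude costs that are flat on a set of positive measure. The multidimensional result assumes a flat torus. Finally, a fixed point may still exist for particular pairs that violate both (T) and convexity, and we have not classified these pairs beyond Proposition 1.

## Statement of Broader Impact

This work is theoretical. It may help experimenters recognize when a closed-loop adaptation protocol can fail before they commit recording time to it.

## References

[1] S. Laughlin. A simple coding procedure enhances a neuron's information capacity. *Z. Naturforsch. C*, 36, 1981.

[2] N. Brenner, W. Bialek, R. de Ruyter van Steveninck. Adaptive rescaling maximizes information transmission. *Neuron*, 26, 2000.

[3] A. Fairhall, G. Lewen, W. Bialek, R. de Ruyter van Steveninck. Efficiency and ambiguity in an adaptive neural code. *Nature*, 412, 2001.

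[4] N. Brunel, J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Comput.*, 10, 1998.

[5] D. Ganguli, E. Simoncelli. Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Comput.*, 26, 2014.

[6] Z. Wang, A. Stocker, D. Lee. Optimal neural tuning curves for arbitrary stimulus distributions: Discrimax, infomax and minimum $L_p$ loss. *NIPS*, 2012.

[7] M. Morais, J. Pillow. Power-law efficient neural codes provide general link between perceptual bias and discriminability. *NeurIPS*, 2018.

[8] Z. Wang, X.-X. Wei, A. Stocker, D. Lee. Efficient neural codes under metabolic constraints. *NIPS*, 2016.

[9] L. Rast, J. Drugowitsch. Adaptation properties allow identification of optimized neural codes. *NeurIPS*, 2020. arXiv:2010.14699.

[10] Anonymous. Review 1 of [9]. NeurIPS online proceedings, 2020.

[11] C. Machens. Adaptive sampling by information maximization. *Phys. Rev. Lett.*, 88, 2002.

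[12] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29, 1998.

[13] R.-A. Lascu, M. Majka, D. Šiška, Ł. Szpruch. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067.

[14] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

[15] J. Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.*, 18, 1967.

[16] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.*, 1972.

[17] Q. Liu, D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NIPS*, 2016.

[18] A. Calderón, A. Zygmund. On the existence of certain singular integrals. *Acta Math.*, 88, 1952; Singular integrals and periodic functions. *Studia Math.*, 14, 1954.

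---

# Supplementary Material

Throughout, $K$ and $c$ are positive constants that may change from line to line.

## S1 General approach

We first establish the basic properties of optimal codes. We use Komlós' theorem [15]: a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere. We also use the standard fact that, for monotone $\theta$, the preimage of a null set meets $\{\theta'>0\}$ in a null set.

**Lemma 1.**

1. *An optimal code exists if $p$ is bounded, or if (T) holds and $H(p)$ is finite.*
2. *An optimal code has $\theta'>0$ $p$-a.e., and there are constants $Z_0,Z_1$ with*
$$pf'(\theta')=Z_0+Z_1W\quad p\text{-a.e.},\qquad W(s)=\int_s^1C'(\theta)\,p. \tag{S1}$$
3. *If a code has $\theta'>0$ $p$-a.e., then $\theta_\#p$ has a density $q$. The distribution functions of $p$ and $q$ satisfy $Q\circ\theta=P$, and $q(\theta)\theta'=p$ holds $p$-a.e. If $H(p)$ is finite, then $H(q)-H(p)=\int p\log\theta'$.*

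*Proof.* (1) A linear code of small positive slope near the minimizer of $C$ is feasible, so $\Gamma(p)>-\infty$. For $\epsilon>0$, put $u_\epsilon(s)=\sup_{x>0}[p(s)f(x)-\epsilon x]\ge-\epsilon$. This function is bounded if $p$ is, and it is at most $p\log(p/\epsilon)$ under (T). In both cases it is integrable. Since $\int\theta'\le1$, we get $\Gamma(p)<\infty$.

Take a maximizing sequence. By the theorems of Helly and Komlós, we may assume that it converges pointwise to a code $\theta$, and that the Cesàro means $g_k$ of its derivatives converge a.e. to some $g$. The code $\theta$ is feasible by dominated convergence. Fatou's lemma on intervals gives $g\le\theta'$ a.e. Concavity, followed by Fatou's lemma for $u_\epsilon+\epsilon g_k-pf(g_k)\ge0$, gives
$$\Gamma(p)\le\limsup_k\int pf(g_k)\le\int pf(g)+\epsilon\le J_p(\theta)+\epsilon .$$
Now let $\epsilon\to0$.

(2) An optimal code scores more than $f(0)$. Hence $E_k=\{1/k\le p\le k,\ 1/k\le\theta'\le k\}$ has positive measure for large $k$. Note that
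$$\theta+\textstyle\int_0^{\,\cdot}g\ \text{ is a code whenever } g \text{ is bounded},\ \int g=0,\ g\ge-\theta'. \tag{S2}$$
The derivative of the cost in the direction $g$ is $\int gW$. Since $W'=-C'(\theta)p\ne0$ a.e. on $E_k$, the functions $1$ and $W$ are linearly independent there. The Lagrange multiplier rule in $L^\infty(E_k)$, with $\int g$ and the cost held fixed, gives (S1) on $E_k$. By linear independence, the constants do not depend on $k$.

Suppose that $E_0=\{p>0,\theta'=0\}$ has positive measure. Add $\epsilon1_{E_0}$ to the slope. By the implicit function theorem, an $O(\epsilon)$ perturbation on $E_k$ restores both $\int g=0$ and the cost. The score changes by at least $(f(\epsilon)-f(0))\int_{E_0}p-O(\epsilon)$. This is positive for small $\epsilon$ because $f'(0+)=\infty$, contradicting optimality.

(3) The fact about preimages gives absolute continuity. In particular $\theta_\#p$ has no atoms, so $Q\circ\theta=P$. Differentiation gives $q(\theta)\theta'=p$ at $p$-a.e. point. Taking logarithms and integrating against $p$ gives the entropy formula. ∎

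## S2 Bounding the distance to the fixed point

Put $\mu(\ell)=M-\int C\pi_\ell$ and $\Phi(\ell)=\min(\ell,\mu(\ell))$. We have $\mu'(\ell)=\operatorname{Var}_{\pi_\ell}(C)>0$ and $\mu(\infty)=M-\min C>0$. Thus $\Phi$ is increasing, with slope bounded away from zero on bounded intervals, and its unique zero is $\lambda$.

### S2.1 Proof of Proposition 1

We construct feasible codes $\mathrm{id}+v$ with large scores, taking $v$ to solve a Stein equation [16]. The link between Stein operators and the entropy change under small transport maps is also the basis of [17].

Let $p$ be affordable, with slack $m=M-\int Cp\ge0$, and write $\Gamma=\Gamma(p)$. For Lipschitz $v$ with $v(0)=v(1)=0$, define
$$a(v)=\int v'p,\qquad b(v)=\int C'vp,\qquad S(v)=\int v'^2p+\|v\|_\infty^2 .$$
If $\|v'\|_\infty\le1/2$, then $\mathrm{id}+v$ is a code, and Taylor's theorem gives
$$J_p(\mathrm{id}+v)\ge a(v)-K_0S(v),\qquad\int[C(\mathrm{id}+v)-C]p\le b(v)+K_0S(v). \tag{S3}$$
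Set
$$z(s)=s(1-s)C'(s),\qquad\beta=b(z),\qquad\Lambda=a(z)/\beta .$$
Since $C'\ne0$ a.e., $\beta$ is positive for every density. Densities with $H\ge H_0$ are uniformly integrable, so on that class $\beta$ has a positive lower bound. In Steps 1–3, constants depend only on $f,C,M$ and a lower bound for $\beta$. In particular, $|\Lambda|\le K$.

**Step 1: Restoring the budget.** We claim that
$$\Gamma\ge a(v)-\Lambda b(v)-KS(v)\qquad\text{whenever }\|v'\|_\infty\le c. \tag{S4}$$
Put $\tilde v=v-\gamma z$, where $\gamma=(b(v)+K_1S(v))/\beta$ and $K_1$ will be chosen shortly. Provided $K_1S(v)^{1/2}\le1$, we have $|\gamma|\le(\|C'\|_\infty+1)S(v)^{1/2}/\beta$. Hence $S(\tilde v)\le K_2S(v)$, with $K_2$ independent of $K_1$.

Choose $K_1=K_0K_2$. Then choose $c$ so small that the proviso holds and $\|\tilde v'\|_\infty\le1/2$. As $b(\tilde v)=-K_1S(v)$, the code $\mathrm{id}+\tilde v$ is feasible by (S3). Also $a(\tilde v)=a(v)-\Lambda b(v)-\Lambda K_1S(v)$, so (S3) gives (S4).

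**Step 2: Comparing $p$ with a Gibbs density.** The density $\pi=\pi_\Lambda$ lies between two positive constants. Define
$$w=\frac{p-\pi}{p+\pi},\qquad\chi=\int w^2(p+\pi),\qquad\bar w=\int w\pi,\qquad v(s)=\frac1{\pi(s)}\int_0^s(w-\bar w)\pi .$$
Then $v(0)=v(1)=0$ and $v'-\Lambda C'v=w-\bar w$. Consequently
$$a(v)-\Lambda b(v)=\int w(p-\pi)=\chi .$$
By Cauchy–Schwarz, $|\bar w|+\|v\|_\infty\le K\chi^{1/2}$. Since $|w|\le1$, it follows that $\|v'\|_\infty\le K$ and $S(v)\le K\chi$.

Write $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\|p-q\|_1\le2h(p,q)$. Applying (S4) to a sufficiently small fixed multiple of $v$ gives
$$h(p,\pi_\Lambda)^2\le\chi\le K\Gamma. \tag{S5}$$

**Step 3: Identifying the multiplier.** Let $r=\min(\Lambda,m)$. Then $|r|\le K$ and $r\Lambda\ge r^2$. By (S3), the code $\mathrm{id}+trz$ changes the cost by at most $tr\beta+Kt^2r^2$. For a small fixed $t>0$, this is at most $\max(r,0)\le m$, so the code is feasible. Its score is at least $t\beta r\Lambda-Kt^2r^2$. Decreasing $t$ if necessary, we obtain
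$$r^2\le r\Lambda\le K\Gamma. \tag{S6}$$
By (S5), $|\mu(\Lambda)-m|\le K\Gamma^{1/2}$. With (S6), this gives $|\Phi(\Lambda)|\le K\Gamma^{1/2}$, and hence $|\Lambda-\lambda|\le K\Gamma^{1/2}$. Since $h(\pi_\Lambda,p_*)\le K|\Lambda-\lambda|$, we conclude that
$$h(p,p_*)^2\le K\Gamma. \tag{S7}$$
This proves part 1.

**Step 4: The entropy gap.** Suppose $p\le B$, so that $H(p)\ge-\log B$. Then
$$\mathrm{KL}(p\|p_*)\le\int(p-p_*)^2/p_*\le K\,h(p,p_*)^2\le K\Gamma .$$
By (2), it remains to bound $\lambda m$ when $\lambda>0$. In that case $\int Cp_*=M$, so $m\le K\Gamma^{1/2}$ by (S7). If $\Gamma$ is below a suitable constant, then $m\le\lambda/2\le\Lambda$, and (S6) gives $\lambda m\le2r\Lambda\le K\Gamma$. Otherwise $\lambda m\le K\Gamma$ holds because $m$ is bounded. This proves part 2.

**Step 5: Fixed points.** A fixed point $p$ is affordable, and its code satisfies $P\circ\theta=P$. Thus $\theta(s)=s$ wherever $P'(s)>0$. Lemma 1(3) gives $\theta'=1$ $p$-a.e., so $\Gamma(p)=0$. Since (S7) requires only $\beta>0$, it follows that $p=p_*$. Conversely, if $\Gamma(p_*)=0$, the identity is optimal for $p_*$. ∎

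### S2.2 Optimal codes near the fixed point

**Lemma 2.** *Let $p_k\to p_*$ in $L^1$, and let $\theta_k$ be optimal for $p_k$, with response $q_k$.*

1. *If $q_k\to p_*$ in $L^1$, then $\theta_k'\to1$ in measure.*
2. *If $\theta_k'\to1$ in measure, then $\theta_k\to\mathrm{id}$ uniformly, and*
$$\operatorname*{ess\,sup}_{\{p_k>0\}}|p_kf'(\theta_k')-p_*|\to0 .$$

*Proof.* (1) Both $P_k$ and $Q_k$ converge uniformly to the bi-Lipschitz distribution function of $p_*$. So $Q_k\circ\theta_k=P_k$ implies $\theta_k\to\mathrm{id}$ uniformly. For $s\sim p_k$, each factor in
$$\theta_k'(s)=\frac{p_k(s)}{p_*(s)}\cdot\frac{p_*(s)}{p_*(\theta_k(s))}\cdot\frac{p_*(\theta_k(s))}{q_k(\theta_k(s))}$$
tends to $1$ in probability. As $p_k\to p_*$ and $\min p_*>0$, convergence also holds in Lebesgue measure.

(2) The bounds $\int_0^s\theta_k'\le\theta_k(s)\le1-\int_s^1\theta_k'$ give $\|\theta_k-\mathrm{id}\|_\infty\le\int(1-\theta_k')_+\to0$. Hence the functions $W_k$ in (S1) converge uniformly to the nonconstant function $W_*(s)=\int_s^1C'p_*$.

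By (S1), $Z_{0,k}+Z_{1,k}W_k\to p_*$ in measure. Every subsequence has a further subsequence that converges a.e. Evaluating it at two points of convergence where $W_*$ differs shows that both coefficients converge. The convergence is therefore uniform along that subsequence, and hence along the full sequence. ∎

## S3 Convergence of the closed loop: proof of Theorem 1

### S3.1 The tangent condition is sufficient

Assume (T). By Lemma 1, each $p$ of finite entropy has a response, and every response $q$ satisfies
$$H(q)-H(p)=\int p\log\theta'\ge\Gamma(p)>-\infty. \tag{S8}$$
So the loop can be continued indefinitely. For affordable $p$ we have $\Gamma(p)\ge0$, which gives (c). At $p=p_*$ the left side is at most zero by (2). Thus $\Gamma(p_*)=0$, which gives (b).

Along a run, $H(p_n)$ is nondecreasing for $n\ge1$. Proposition 1(1) with $H_0=H(p_1)$, together with (S8), gives (3). The entropy is bounded above, so its increments tend to zero. This gives (d).

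For the rate, let $p_0$ be bounded and $\sigma=\inf_{x\le1}xf'(x)>0$. The quantity $p_{n+1}(\theta_n)=p_n/\theta_n'$ is at most $p_n$ where $\theta_n'\ge1$, and at most $p_nf'(\theta_n')/\sigma$ elsewhere. Therefore
$$\|p_{n+1}\|_\infty\le\max\Big(\|p_n\|_\infty,\ \sigma^{-1}\operatorname*{ess\,sup}_{\{p_n>0\}}p_nf'(\theta_n')\Big).$$
The last supremum is finite for each $n$ by (S1), and it remains bounded as $n\to\infty$ by Lemma 2. So the run is uniformly bounded.

Put $\mathcal E_n=H(p_*)-H(p_n)$. Proposition 1(2) and (S8) give $\mathcal E_n-\mathcal E_{n+1}\ge c\,\mathcal E_n$ for $n\ge1$. The exponential bound now follows from (2).

### S3.2 The tangent condition is necessary

Suppose that $\log x_0<\ell<f(x_0)$ for some $x_0$ and $\ell$. Let $g$ equal $\log x_0$ on $[0,\delta]$ and $-\delta\ell/(1-\delta)$ on $(\delta,1]$. For small $\delta>0$,
$$\int g=\delta(\log x_0-\ell)<0,\qquad\int f(e^g)=\delta(f(x_0)-\ell)+O(\delta^2)>0 .$$
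By bounded approximation, we may replace $g$ with a function in $C_c^\infty(0,1)$ that retains both strict signs.

For the constraint (4), $\pi_1(s)=1/(N(s+\epsilon))$ with $\epsilon=1/(e^N-1)$. Under this density, $u=C(s)/N$ is uniform on $[0,1]$. Hence $\int C\pi_1=M$ and $p_*=\pi_1$. Define $\psi$ by
$$C(\psi(s))=C(s)+g(u).$$
For $N>\|g'\|_\infty$, this is an increasing diffeomorphism of $[0,1]$, with $\psi'=e^{g(u)}(1+g'(u)/N)$. Consequently
$$\int C(\psi)p_*=M+\int g,\qquad J_{p_*}(\psi)=\int_0^1f\big(e^g(1+g'/N)\big)\,du. \tag{S9}$$
For all large $N$, the code $\psi$ is strictly within budget and has a positive score. Thus $\Gamma(p_*)>0$, and Proposition 1 shows that there is no fixed point, so (b) fails. A response to $p_*$ exists, is affordable, and differs from $p_*$. By (2) it has lower entropy, so (c) fails.

Suppose now that a run converges to $p_*$ in $L^1$. By Lemma 2, $\theta_n'\to1$ in measure and $\theta_n\to\mathrm{id}$ uniformly. Put
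$$G_n=\{|\theta_n'-1|\le\tfrac12\},\qquad c_n=\frac{\int_{G_n}\theta_n'}{\int_{G_n}\psi'}\to1,\qquad\tilde\theta_n(s)=\theta_n(s)+\int_0^s1_{G_n}(c_n\psi'-\theta_n').$$
By (S2), $\tilde\theta_n$ is a code. It converges uniformly to $\psi$, so it is feasible for $p_n$ when $n$ is large. By bounded convergence,
$$J_{p_n}(\tilde\theta_n)-J_{p_n}(\theta_n)=\int_{G_n}[f(c_n\psi')-f(\theta_n')]\,p_n\longrightarrow J_{p_*}(\psi)>0 .$$
This contradicts the optimality of $\theta_n$. Hence no run converges to $p_*$, and (d) fails. ∎

To obtain (6), use (S9) with $f_\alpha$ and $g(u)=t\sin2\pi u$, which vanishes at both endpoints. The cost is exactly $M$. Expanding in $t$ gives
$$J_{p_*}(\psi)=\frac12\int\Big[\alpha g^2-(1-\alpha)\frac{g'^2}{N^2}\Big]+O(t^3)=\frac{t^2}4\Big[\alpha-(1-\alpha)\frac{4\pi^2}{N^2}\Big]+O(t^3).$$
Under (6), this is positive for small $t\ne0$.

## S4 Convex costs: proof of Theorem 2

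### S4.1 Existence of the fixed point

Since $p_*'=-\lambda C'p_*$, integration by parts gives, for any code,
$$\int\theta'p_*\le\int_{(0,1)}p_*\,d\theta\le p_*(1)+\lambda\int\theta C'p_* .$$
Equality holds for Lipschitz codes that fix both endpoints. Subtracting the case $\theta=\mathrm{id}$ gives
$$\int(\theta'-1)p_*\le\lambda\int(\theta-\mathrm{id})\,C'p_*, \tag{S10}$$
with the same equality cases.

If $C$ is convex and $\theta$ is feasible, the right side is at most $\lambda\int[C(\theta)-C]p_*\le0$. Since $f(x)\le x-1$, we get $\Gamma(p_*)=0$ for every objective.

Conversely, suppose that $\lambda>0$ and that $C''<0$ on an interval. Choose a smooth $v\ne0$, supported in its interior, with $\int C'vp_*=0$. The function $z$ from Sec. S2.1 has $\int C'zp_*>0$. By the implicit function theorem, there are codes $\theta_t=\mathrm{id}+tv+\gamma(t)z$ of cost exactly $M$, with $\gamma(t)=O(t^2)$. Expanding this cost identity and using equality in (S10), we find
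$$\int(\theta_t'-1)p_*=-\frac{\lambda t^2}2\int C''v^2p_*+o(t^2)>0$$
for small $t\ne0$. Fix such a $t$. As $\alpha\uparrow1$, $f_\alpha(\theta_t')\to\theta_t'-1$ uniformly. So $\Gamma(p_*)>0$ for $\alpha$ near $1$, and there is no fixed point.

### S4.2 Convergence of the damped loop

For uniform $p$, (S1) bounds $f'(\theta')$ above and hence $\theta'$ below. A response to the uniform density is therefore bounded, as the theorem asserts.

For $\tau\le1/2$, a damped round preserves affordability, by convexity of $C$. It multiplies the supremum of the density by at most $(1-\tau)^{-1}\le e^{2\tau}$. So the loop can be continued indefinitely by Lemma 1. The main task is to bound the densities uniformly in $n$.

**The entropy gained in one round.** Let $\omega(x)=\min((x-1)^2,1)$. Since $f''<0$, there is $\kappa>0$ with $x-1-f(x)\ge2\kappa\omega(x)$ for all $x>0$. Take $R\ge2$ and $\tau\le\min(1/2,\kappa/R^2)$. The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives
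$$\tau^{-1}\log(1+\tau(x-1))\ge f(x)+\kappa\omega(x)\qquad(0<x\le R).$$
For $x>R$, the left side is at least $\kappa=\kappa\omega(x)$, by monotonicity. Put $D_n=\Gamma(p_n)+\kappa\int\omega(\theta_n')p_n$. Lemma 1(3) and $\int\theta_n'\le1$ yield
$$\frac{H(p_{n+1})-H(p_n)}\tau\ge D_n-e_n,\qquad e_n=\int_{\{\theta_n'>R\}}f(\theta_n')p_n\le\|p_n\|_\infty\sup_{x>R}\frac{f(x)}x. \tag{S11}$$

**Choice of constants.** Let $U_-=\frac12\min p_*$ and $U_+=2\max p_*$. There is $\delta>0$ with the following property. If $p$ is affordable, $H(p)\ge H(p_1)$, $\theta$ is optimal for $p$, and $\Gamma(p)+\kappa\int\omega(\theta')p\le\delta$, then
$$U_-\le pf'(\theta')\le U_+\qquad p\text{-a.e.} \tag{S12}$$
Otherwise, counterexamples with $\delta\to0$ would have $p\to p_*$ by Proposition 1(1), and then $\theta'\to1$ in measure, contradicting Lemma 2(2).

With $\mathcal E_n=H(p_*)-H(p_n)$, set
$$B_1=\max(\|p_1\|_\infty,2U_+),\qquad B=B_1e^{4\mathcal E_1/\delta}.$$
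Since $f'(\infty)=0$, we can choose $R\ge2$ with $B\sup_{x>R}f(x)/x\le\delta/2$ and $Bf'(R)<U_-$. Let $\tau_0=\min(1/2,\kappa/R^2)$.

**Induction.** Let $j_n$ count the rounds $k<n$ with $D_k>\delta$. We claim that, for all $n\ge1$,
$$\|p_n\|_\infty\le B_1e^{2\tau j_n},\qquad H(p_{k+1})-H(p_k)\ge\tau D_k/2\quad(1\le k<n). \tag{S13}$$
This holds for $n=1$. If it holds for $n$, then $H(p_n)\ge H(p_1)$ and $j_n\tau\delta/2\le\mathcal E_1$. Hence $p_n\le B$. There are two cases.

- If $D_n>\delta$, then $e_n\le\delta/2\le D_n/2$. The supremum grows by at most $e^{2\tau}$, while $j_{n+1}=j_n+1$.
- If $D_n\le\delta$, then (S12) gives $f'(\theta_n')\ge U_-/B>f'(R)$, so $e_n=0$. The new density takes the values $p_n/(1-\tau+\tau\theta_n')$. Where $\theta_n'\ge1$, these are at most $p_n$. Elsewhere $f'(\theta_n')>1$, so $p_n\le U_+$ and they are at most $2U_+\le B_1$.

In both cases (S13) holds for $n+1$, by (S11). Thus $p_n\le B$ for all $n$, and Proposition 1(2) gives
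$$\mathcal E_n-\mathcal E_{n+1}\ge\tau\Gamma(p_n)/2\ge c\tau\,\mathcal E_n .$$
The stated bound follows from (2). ∎

## S5 Multidimensional stimuli: proof of Theorem 3

### S5.1 Sufficiency and convergence

By change of variables, (8) gives $J_p(\theta)\le H(\theta_\#p)-H(p)$. Together with (2), this shows that the identity is optimal for $p_*$.

Along the loop, $H(p_{n+1})-H(p_n)\ge\Gamma(p_n)-\epsilon_n$, and $\Gamma(p_n)\ge0$ for $n\ge1$. Since $H\le0$, we obtain $\sum_n\Gamma(p_n)<\infty$ and $\inf_nH(p_n)>-\infty$. In particular, the $p_n$ are uniformly integrable.

The proofs of (S4) and (S6) apply to smooth vector fields of small $C^1$ norm, with
$$a(v)=\int p\operatorname{div}v,\qquad b(v)=\int p\,\nabla C\cdot v,\qquad S(v)=\|v\|_{C^1}^2,\qquad z=\nabla C .$$
They give bounded multipliers $\Lambda_n$ with $\min(\Lambda_n,m_n)\to0$, where $m_n=M-\int Cp_n$. Applying (S4) to $\pm tv/\|v\|_{C^1}$ gives
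$$\Big|\int(\operatorname{div}v-\Lambda_n\nabla C\cdot v)\,p_n\Big|\le\eta_n\|v\|_{C^1},\qquad\eta_n=\inf_{0<t\le c}\Big(\frac{\Gamma(p_n)}t+Kt\Big)\to0 .$$

The explicit solution in Step 2 of Sec. S2.1 is specific to one dimension, so we replace it with a duality argument. Put $\rho_n=e^{\Lambda_nC}p_n$ and take $v=e^{\Lambda_nC}\nabla\phi$. For every smooth $\phi$,
$$\Big|\int\rho_n\Delta\phi\Big|\le K\eta_n\|\nabla^2\phi\|_\infty .$$
By the Hahn–Banach and Riesz representation theorems, $\Delta\rho_n=\sum_{i,j}\partial_i\partial_j\nu_{ij}$ for signed measures $\nu_{ij}$ of total variation at most $K\eta_n$.

The operators $T_{ij}=\partial_i\partial_j\Delta^{-1}$ on $\mathbb T^d$, defined to vanish on constants, satisfy the Calderón–Zygmund weak-type bound $|\{|T_{ij}g|>t\}|\le K\|g\|_1/t$ [18]. Applying it after mollification, and then removing the mollifier, gives
$$\Big|\Big\{\big|\rho_n-\textstyle\int\rho_n\big|>t\Big\}\Big|\le K\eta_n/t .$$
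Thus $\rho_n-\int\rho_n\to0$ in measure, and hence in $L^1$ by uniform integrability. After normalization, this says that $\|p_n-\pi_{\Lambda_n}\|_1\to0$. It follows that $\mu(\Lambda_n)-m_n\to0$, so $\Phi(\Lambda_n)\to0$ and $\Lambda_n\to\lambda$. Therefore $p_n\to p_*$ in $L^1$.

### S5.2 Necessity

If (8) fails, there are a positive definite $A_1$ and a number $\ell$ with $\log\det A_1<\ell<F(A_1^2)$. Put $A_2=\exp\big(-\frac{\delta\ell}{d(1-\delta)}\big)\mathrm{Id}$.

Choose a diffeomorphism $\theta$ that fixes two points $s_1,s_2$ and has derivative $A_i$ at $s_i$. The time-one flow of a vector field equal to $(\log A_i)(s-s_i)$ near $s_i$ has this property. Let $\nu$ give these points masses $\delta$ and $1-\delta$. As in Sec. S3.2, a small $\delta>0$ gives
$$\int\log\det\nabla\theta\,d\nu<0<\int F(\nabla\theta^\top\nabla\theta)\,d\nu. \tag{S14}$$

We now approximate $\nu$ by nearly invariant smooth densities, using a weighted form of Krylov–Bogolyubov averaging. Let $R\ge2$ bound the Lipschitz constants of $\theta$ and $\theta^{-1}$. For a large integer $N$, let $\nu_N$ be a mollification of $\nu$ at radius $R^{-2N}$. Define
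$$\rho_k=(\theta^k)_\#\big[(1-\tfrac1N)\nu_N+\tfrac1N\big],\qquad p=\sum_{|k|\le N}w_k\rho_k,\qquad w_k\propto e^{-|k|/\sqrt N},$$
with weights summing to one. For $|k|\le N+1$ we have $|\log\rho_k|\le KN$. For $|k|\le N$, the two mollified masses stay within $R^{-N}$ of their respective fixed points. Hence $p\to\nu$ weakly as $N\to\infty$.

In $\theta_\#p=\sum w_k\rho_{k+1}$, pair each term with $k<N$ with the term $w_{k+1}\rho_{k+1}$ of $p$. Pair the last term with $w_{-N}\rho_{-N}$, noting that $w_{-N}=w_N$. The log-sum inequality gives
$$\mathrm{KL}(\theta_\#p\,\|\,p)\le\sum_{k=-N}^{N-1}w_k\log\frac{w_k}{w_{k+1}}+w_N\,\mathrm{KL}(\rho_{N+1}\|\rho_{-N})\le\frac1{\sqrt N}+KNe^{-\sqrt N}\to0 .$$
Take $C=-\log p$. For large $N$, (S14) then gives $J_p(\theta)>0$ and
$$\int[C(\theta)-C]\,p=\mathrm{KL}(\theta_\#p\,\|\,p)+\int p\log\det\nabla\theta<0 .$$

Both strict inequalities persist if we replace $C$ with a sufficiently close uniform approximation by a nonconstant trigonometric polynomial, and $p$ with the corresponding Gibbs density $\pi_1$. The gradient of this cost is nonzero almost everywhere. With $M=\int C\pi_1$, we have $p_*=\pi_1$, and $\theta$ is feasible with a positive score. So the identity is not optimal for $p_*$. ∎
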